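# Certified Neural Networks: When Does Synthesis Reduce to Verification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier can tell whether a given ReLU network meets a specification. Can a few calls to it also produce such a network? We answer this question for every finite language of closed postconditions that includes output bounds and comparisons and allows additive offsets. Properties may relate any number of input-output pairs. Inputs and outputs are bounded, the tolerance $\varepsilon$ is fixed, and some network of $s$ bits is assumed to meet the specification with tolerance $\varepsilon/2$.

The answer depends only on whether the language has a *gap*, that is, whether it can confine a variable to a set that is not an interval. Without a gap, a counterexample-guided loop that samples uniformly among consistent networks finds an $\varepsilon$-certified network of polynomial size with $O(s)$ verifier calls. With a gap, for some output range and tolerance, every learner that sees only counterexamples needs $2^{\Omega(s)}$ calls.

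For postconditions in linear real arithmetic, the same criterion separates randomized polynomial time with an NP oracle from $\Sigma_2^p$-hardness. In that case the criterion is decidable: the gap-free languages are the convex ones and six explicit families closed under maximum or minimum.

## 1 Introduction and Related Work

A network that controls a safety-critical system must respect its requirements on all inputs. For ReLU networks and linear requirements, finding a violation is NP-complete (Katz et al. 2017; Sälzer and Lange 2021). Counter Example Guided Inductive Synthesis (CEGIS) uses such a verifier to build a correct network, by alternating training and verification until no violation remains (Solar-Lezama et al. 2006). The method is useful only if the number of iterations is small.

Zavatteri, Bresolin, and Navarin (2026) develop CEGIS for disjunctive linear properties, including properties that relate $k$ input-output pairs. For $k=1$ they prove termination when training fits the repaired counterexamples exactly and keeps a uniform Lipschitz constant. Their proof covers the input domain with small cubes, so its bound is exponential in the input dimension. For $k>1$ they leave termination open and ask for classes of properties where it holds. They also ask how to mitigate the cost of their repair step, which considers all $k$-tuples of the points collected so far. Boetius, Leue, and Sutter (2023) prove termination for linear models and single neurons, and refute it for unbounded input sets.

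Polynomial bounds are known in Boolean settings. Bshouty et al. (1996) learn a small circuit from counterexamples with an NP oracle, by taking a majority vote of random consistent circuits. Our loop uses their sampling scheme. Their vote relies on each input having one correct output, whereas a specification allows many, and a vote among correct answers may be incorrect. Juba and Meel (2025) treat Boolean input-output specifications with an NP oracle, in time polynomial in the specification and in the smallest sufficient set of witnesses.

We classify the synthesis problem by the postconditions it may use, in the manner of Schaefer (1978). Related classifications concern the satisfiability of finite constraint systems over the reals. When addition is available, relations that exclude an interval are the source of NP-hardness (Bodirsky, Jonsson, and von Oertzen 2012; Jonsson and Thapper 2016), and our gaps are modeled on that notion. Bodirsky and Mamino (2018a) study max-closed and tropically convex relations, which reappear in Section 7. The boundary for synthesis differs from the boundary for satisfiability, as Section 8 shows.

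### Contribution and Organization

A gap obstructs synthesis for a simple reason: a continuous network may have to cross it, and may have to search for the one place where crossing is allowed. We prove that, in our setting, this is the only obstruction.

- Section 2 defines networks, languages and properties.
- Section 3 defines gaps and states the dichotomy.
- Section 4 shows that every gap-free language has an operation that merges mostly correct answers into an almost correct one. This is the main step.
- Section 5 gives a CEGIS loop for gap-free languages with $O(s)$ iterations. It handles any number of pairs, assumes no uniform Lipschitz constant, and has no repair step.
- Section 6 proves the lower bounds for languages with a gap.
- Section 7 lists the gap-free linear languages.
- Section 8 applies the list to the case studies of Zavatteri et al.
- Section 9 discusses limitations and open questions.

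## 2 Background

All distances are in the maximum norm. Order, maximum and minimum of vectors are coordinatewise, and adding a scalar to a vector adds it to every coordinate.

### 2.1 Feedforward ReLU Neural Networks

Fix a rational $B>0$. A network $N$ has rational weights, $n$ inputs in $[0,1]$, and $m$ outputs clipped to $[0,B]$. It computes a continuous function $f_N:[0,1]^n\to[0,B]^m$.

The *size* of $N$ is the number of bits in a description listing its neurons and weights. There are fewer than $2^{s+1}$ networks of size at most $s$. Each has $n,m\le s$. Each is $2^{O(s)}$-Lipschitz, since the product of $1+|w|$ over all weights $w$ is a Lipschitz constant.

### 2.2 Properties

**Definition 2.1 (Language).** A *template* is a closed set $R\subseteq\mathbb R^r$. It is *linear* if it is a finite union of closed rational polyhedra. A *language* $\Gamma$ is a finite set of templates that contains $\{u\le v\}$, $\{u\le0\}$ and $\{u\ge0\}$. It is linear if all its templates are.

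**Definition 2.2 (Property).** A *$\Gamma$-property* over pairs $(\vec x_1,\vec y_1),\dots,(\vec x_k,\vec y_k)$ has the form

$$F_{pre}(\vec x_1,\dots,\vec x_k)\ \Rightarrow\ (y_{i_1,j_1},\dots,y_{i_r,j_r})+t(\vec x_1,\dots,\vec x_k)\in R. \tag{1}$$

Here $R\in\Gamma$, the offset $t$ is a rational affine map, and $y_{i,j}$ is component $j$ of $\vec y_i$. Components may repeat. The precondition is built from non-strict rational linear inequalities using $\wedge$ and $\vee$. A *$\Gamma$-specification* is a finite set of $\Gamma$-properties.

The three mandatory templates express output bounds, monotonicity and robustness.

Every property of Zavatteri et al. is a $\Gamma$-property for some linear $\Gamma$. Give each atom of the postcondition its own copies of the output variables, and move its input-dependent part into the offset of one copy. An atom without outputs is first padded with $y-y$.

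**Definition 2.3 ($\varepsilon$-certification).** A network $N$ is *$\varepsilon$-certified* for (1) if, whenever the precondition holds and $\vec y_i=f_N(\vec x_i)$ for all $i$, the vector in (1) is at distance less than $\varepsilon$ from $R$. It is $\varepsilon$-certified for a specification if it is so for every property in it.

For a fixed linear template and small $\varepsilon$, this agrees up to constant factors with relaxing each atom by $\varepsilon$, by the error bound of Hoffman (1952).

We use two running examples:

$$R_{\max}=\{(u,v,w):u\le\max(v,w)\},\qquad R_{\rm or}=\{(u,v):u\le0\ \vee\ v\ge2\}.$$

With an offset, the first says that an action does not have the top score.

### 2.3 Formal Verification

Given a network, the *verifier* either confirms that it is $\varepsilon$-certified or returns a *counterexample*. This consists of inputs $\vec x_1,\dots,\vec x_k$ and the violated postcondition, with its offset evaluated at those inputs. The verifier may choose the counterexample adversarially.

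For linear $\Gamma$, a verifier can be implemented in polynomial time with an NP oracle. Indeed, fixing activation patterns and disjuncts leaves a linear program, so a counterexample of polynomial bit length exists whenever any does. Conversely, by NP-completeness, a verifier can answer any NP query.

We also use the following result.

**Theorem 2.4 (Bellare, Goldreich, and Petrank 2000).** There is a randomized polynomial-time algorithm with an NP oracle that, given a satisfiable Boolean circuit, either reports failure or outputs a satisfying assignment. It fails with probability at most $1/2$, and otherwise its output is uniformly distributed.

## 3 Gaps and the Dichotomy

A *$\Gamma$-constraint* is a condition $(v_1,\dots,v_r)+t\in R$, with $R\in\Gamma$, $t\in\mathbb R^r$, and possibly repeated real variables. A set is *definable* if it is a coordinate projection of the solution set of finitely many $\Gamma$-constraints. Definable sets include all closed boxes. They are closed under intersection, projection, translation, and fixing a coordinate.

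**Definition 3.1 (Gap).** A language *has a gap* if some nonempty definable subset of $\mathbb R$ is not an interval. Otherwise it is *gap-free*.

Identifying the two variables of $R_{\rm or}$ exhibits a gap. The language obtained by adding $R_{\max}$ to the mandatory templates is gap-free, although $R_{\max}$ is not convex (Theorem 7.1).

**Definition 3.2 (Problem statement).** Fix $\Gamma$ and rationals $B,\varepsilon>0$. An instance of $\mathrm{Synth}(\Gamma,B,\varepsilon)$ consists of:

- a $\Gamma$-specification $\mathcal P$, and
- an integer $s$, in unary, such that some network of size at most $s$ is $(\varepsilon/2)$-certified for $\mathcal P$.

The task is to find a network, possibly larger, that is $\varepsilon$-certified for $\mathcal P$.

A *learner* is a randomized procedure that knows $\Gamma,B,\varepsilon,n,m,s$ and accesses $\mathcal P$ only by submitting networks to the verifier. It must have a network confirmed with probability at least $2/3$.

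**Theorem 3.3 (Dichotomy).** *Let $\Gamma$ be a language.*

1. *Suppose that $\Gamma$ is gap-free. For all $B,\varepsilon$, some learner solves $\mathrm{Synth}(\Gamma,B,\varepsilon)$ with $O(s)$ verifier calls, on networks of size polynomial in $s$. If $\Gamma$ is linear, the whole procedure runs in randomized polynomial time with an NP oracle.*
2. *Suppose that $\Gamma$ has a gap. For some $B,\varepsilon$, every learner needs $2^{\Omega(s)}$ verifier calls in the worst case. If $\Gamma$ is linear, the problem is $\Sigma_2^p$-hard when $\mathcal P$ is given explicitly, and has no randomized polynomial-time algorithm with an NP oracle unless the polynomial hierarchy collapses.*

*The implied constants depend only on $\Gamma$, $B$ and $\varepsilon$.*

## 4 Aggregation in Gap-Free Languages

We want to merge many answers, most of which satisfy a constraint, into one that nearly satisfies it. The merge must treat each output at each input separately, because a property can link arbitrary inputs.

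The usual rules fail on $R_{\max}$. It contains $(1,1,0)$, $(1,0,1)$ and $(0,0,0)$, but neither their mean nor their median. It is closed under maximum, but one wrong answer can spoil a maximum.

### 4.1 Polymorphisms

**Definition 4.1.** A *polymorphism* of $\Gamma$ is a function $\pi:\mathbb R^q\to\mathbb R$ such that, for every translate $R'$ of a template, applying $\pi$ coordinatewise to $q$ points of $R'$ gives a point of $R'$.

Coordinate projections are polymorphisms, and polymorphisms are closed under composition. The mandatory templates force every polymorphism to be nondecreasing and to satisfy

$$\pi(u+c)=\pi(u)+c,\qquad \min_i u_i\le\pi(u)\le\max_i u_i .$$

In particular, polymorphisms are 1-Lipschitz.

**Lemma 4.2.** *If $\Gamma$ is gap-free and $d>0$, there are binary polymorphisms $g$ and $h$ with $g(0,d)=d/2$ and $h(0,d)=h(d,0)$.*

*Proof.* We use the indicator construction of Jeavons, Cohen, and Gyssens (1997). Take a variable $v_{(a,b)}\in[\min(a,b),\max(a,b)]$ for each $(a,b)\in\mathbb R^2$. For every translate $R'$ of a template and all $a,b\in R'$, impose

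$$(v_{(a_1,b_1)},\dots,v_{(a_r,b_r)})\in R'.$$

The solutions of this infinite system are the binary polymorphisms. All conditions are closed. By Tychonoff's theorem, it suffices to meet each desired equation together with an arbitrary finite subsystem.

Project the solutions of such a subsystem onto $(v_{(0,d)},v_{(d,0)})$. The result is a compact definable set $Q\subseteq[0,d]^2$. It contains $(0,d)$ and $(d,0)$, because the two coordinate projections are solutions. Since $\Gamma$ is gap-free, $Q$ projects onto all of $[0,d]$ in the first coordinate, and its vertical sections are intervals. The first fact gives a point with first coordinate $d/2$.

The two sets

$$\{u:\exists v\ge u\ (u,v)\in Q\},\qquad \{u:\exists v\le u\ (u,v)\in Q\}$$

are closed and nonempty, and they cover $[0,d]$. They therefore share a point $u$. The section over $u$ is an interval, so $(u,u)\in Q$. ∎

### 4.2 Concentration

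For a probability distribution $\mu$, let $\pi[\mu]$ be the random value of $\pi$ on independent samples from $\mu$. We seek one polymorphism that makes this value almost deterministic for every $\mu$. The median of many samples does not do so: it stays random when $\mu$ is split equally between two points.

We first shrink the range by a fixed amount. The proof composes an operation along a tree, as in probability amplification (Valiant 1984).

**Lemma 4.3.** *Let $\Gamma$ be gap-free and $d>0$. There is $\delta>0$ such that, for every $\theta\in(0,1)$, some polymorphism $\rho$ has the following property. For every distribution $\mu$ on $[0,2d]$,*

$$\Pr(\rho[\mu]<\delta)\le\theta\qquad\text{or}\qquad\Pr(\rho[\mu]>2d-\delta)\le\theta .$$

*Proof.* Take $g,h$ from Lemma 4.2 and put $\lambda=h(0,d)=h(d,0)\in[0,d]$. Then $h(d,2d)=h(2d,d)=d+\lambda$. Let $h_j$ be the complete binary tree of depth $j$ with $h$ at each internal node and distinct variables at its leaves. All arguments below lie in $[0,2d]$.

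*Case $0<\lambda<d$.* Put $\delta=\min(\lambda,d-\lambda)$ and $Z_j=h_j[\mu]$. Define

$$\alpha_j=\Pr(Z_j<\delta),\quad A_j=\Pr(Z_j<d),\quad \beta_j=\Pr(Z_j>2d-\delta),\quad A'_j=\Pr(Z_j>d).$$

If $h(u,v)<\delta$, then $\min(u,v)<\delta$. Also $\max(u,v)<d$, since otherwise $h(u,v)\ge\lambda$. The two subtrees are independent, so

$$\alpha_{j+1}\le A_j^2-(A_j-\alpha_j)^2=\alpha_j(2A_j-\alpha_j).$$

Likewise, $h(u,v)>2d-\delta$ forces $\max(u,v)>2d-\delta$ and $\min(u,v)>d$. Hence $\beta_{j+1}\le\beta_j(2A'_j-\beta_j)$.

Either tail may grow, but their product shrinks. Put $\gamma_j=\sqrt{\alpha_j\beta_j}$. From $A_j+A'_j\le1$ and two uses of the arithmetic-geometric mean inequality,

$$\gamma_{j+1}\le\gamma_j\Big(1-\frac{\alpha_j+\beta_j}{2}\Big)\le\gamma_j(1-\gamma_j).$$

While $\gamma_j$ is positive, $1/\gamma_j$ thus grows by at least one per step. So $\min(\alpha_j,\beta_j)\le\gamma_j\le1/(j+1)$ for every $\mu$. Take $\rho=h_j$ with $j\ge1/\theta$.

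In the remaining cases put $\delta=d/2$, and choose $j$ with $(1-\theta)^{2^j}\le\theta$.

*Case $\lambda=d$.* Now $h_j\ge d$ as soon as one argument is at least $d$. Take $\rho=g(u_0,h_j(u_1,\dots,u_{2^j}))$.

- If $\mu([d,2d])\ge\theta$, then $h_j\ge d$ with probability at least $1-\theta$. On that event $\rho\ge g(0,d)=d/2$.
- Otherwise $u_0<d$ with probability at least $1-\theta$. On that event $\rho\le g(d,2d)=3d/2$.

*Case $\lambda=0$.* Now $h_j\le d$ as soon as one argument is at most $d$. Take $\rho=g(h_j(u_1,\dots,u_{2^j}),u_0)$. If $\mu([0,d])\ge\theta$, then $\rho\le g(d,2d)=3d/2$ with probability at least $1-\theta$. Otherwise $\rho\ge g(0,d)=d/2$ with probability at least $1-\theta$. ∎

**Theorem 4.4 (Concentration).** *Let $\Gamma$ be gap-free. For all $w>0$ and $\theta\in(0,1)$ there is a polymorphism $\pi$ such that, for every distribution $\mu$ on $[0,B]$, some interval $I_\mu$ of length $w$ contains $\pi[\mu]$ with probability at least $1-\theta$.*

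*Proof.* Call $w$ *attainable* if the statement holds for $w$ and every $\theta$. The identity shows that $B$ is attainable. Suppose that the infimum of the attainable lengths is $2d>0$, and take $\delta$ from Lemma 4.3. Then $2d+\delta/2$ is attainable.

Given $\theta$, take $\rho$ from Lemma 4.3 with error $\theta/2$, and let $q$ be its arity. Next take $\pi_0$ attaining length $2d+\delta/2$ with error $\theta/(2q)$. Let $\pi=\rho(\pi_0,\dots,\pi_0)$, on disjoint blocks of variables.

Fix $\mu$, and let $[c,c+2d+\delta/2]$ be its interval for $\pi_0$. Clip the $q$ inner values to $[c,c+2d]$. The clipped values are independent and identically distributed, and $\rho$ commutes with translation. Hence $\rho$ maps them into a fixed interval of length $2d-\delta$ with probability at least $1-\theta/2$.

With probability at least $1-\theta/2$, clipping lowers every inner value by an amount in $[0,\delta/2]$. It then lowers the value of $\rho$ by an amount in the same range. So $\pi[\mu]$ lies in a fixed interval of length $2d-\delta/2$ with probability at least $1-\theta$. Since $\delta$ does not depend on $\theta$, this length is attainable, a contradiction. ∎

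### 4.3 Tolerating Wrong Answers

Write $\bar\pi(\mu)=\mathbb E\,\pi[\mu]$. Concentration keeps this expectation close to a typical value of $\pi$, and a typical value involves no wrong answers. Related notions on finite domains are the 1-tolerant polymorphisms of Larose, Loten, and Tardif (2007) and the rounding of distributions by Kun et al. (2012).

**Theorem 4.5 (Aggregation).** *Let $\Gamma$ be gap-free and $\varepsilon>0$. There are a polymorphism $\pi$ and $\eta>0$ with the following property. Let $K$ be the closed $(\varepsilon/2)$-neighborhood of a translate of a template. Let $Y\in[0,B]^r$ be a random vector with marginals $\mu_1,\dots,\mu_r$. If $\Pr(Y\notin K)\le\eta$, then $(\bar\pi(\mu_1),\dots,\bar\pi(\mu_r))$ is within $\varepsilon/4$ of $K$.*

*Proof.* Let $r_0$ be the largest arity in $\Gamma$. Apply Theorem 4.4 with $w=\varepsilon/8$ and $\theta=\min(1/(3r_0),\varepsilon/(8B))$. Let $q$ be the arity of $\pi$ and put $\eta=1/(3q)$. Every point of $I_\mu\cap[0,B]$ is within $w+\theta B\le\varepsilon/4$ of $\bar\pi(\mu)$.

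Draw $q$ independent copies of $Y$ and apply $\pi$ coordinatewise, obtaining $Z$. With probability at least $1-q\eta-r\theta>0$, all copies lie in $K$ and $Z_i\in I_{\mu_i}$ for every $i$. Fix such an outcome. Since $\pi$ is a 1-Lipschitz polymorphism, it preserves $K$. Thus $Z\in K$, and $Z$ is the required nearby point. ∎

## 5 Counter Example Guided Inductive Synthesis

Let $\Gamma$ be gap-free, and take $\pi$, its arity $q$, and $\eta$ from Theorem 4.5. By universal approximation, fix a rational ReLU network $\tilde\pi$ within $\varepsilon/16$ of $\pi$ on $[0,B]^q$. These objects depend only on $\Gamma,B,\varepsilon$.

The loop stores one constraint per counterexample. The set $V$ is represented implicitly by this list. The sample size $L=O(s^2)$ is fixed in Lemma 5.1.

**Algorithm 1** (Synthesis by aggregation)

1. Let $V$ be the set of networks of size at most $s$ with $n$ inputs and $m$ outputs.
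2. Repeat $T=\lceil(s+1)/\eta\rceil$ times:
   - **Train.** Draw networks $H_{l,i}$, for $l\le L$ and $i\le q$, independently and uniformly from $V$.
   - **Aggregate.** Build the network $N$ that computes, in each output and before clipping,
   $$\frac1L\sum_{l=1}^L\tilde\pi\big(f_{H_{l,1}}(\vec x),\dots,f_{H_{l,q}}(\vec x)\big).$$
   - **Verify.** If $N$ is $\varepsilon$-certified, return it.
   - **Record.** Otherwise remove from $V$ every network that misses the returned postcondition, at the returned inputs, by more than $\varepsilon/2$.
3. Report failure.

### Termination

For the current $V$, let $\mu_{\vec x,j}$ be the distribution of $f_H(\vec x)_j$ for a uniform $H\in V$. Put $\bar f(\vec x)_j=\bar\pi(\mu_{\vec x,j})$.

**Lemma 5.1.** *There is $L=O(s^2)$ such that, in each iteration and whatever the earlier history, $f_N$ is within $3\varepsilon/16$ of $\bar f$ on all of $[0,1]^n$ with probability at least $1-1/(6T)$.*

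*Proof.* Let $\hat f$ be the average in Algorithm 1 with $\pi$ in place of $\tilde\pi$. Both $\hat f$ and $\bar f$ are $\Lambda$-Lipschitz with $\Lambda=2^{O(s)}$, since $\pi$ is 1-Lipschitz. Take a grid in $[0,1]^n$ of mesh at most $\varepsilon/(32\Lambda)$, with $2^{O(s^2)}$ points.

At each grid point, each output of $\hat f$ averages $L$ independent variables in $[0,B]$ whose mean is the corresponding output of $\bar f$. By Hoeffding's inequality, it deviates by more than $\varepsilon/16$ with probability at most $2\exp(-2L(\varepsilon/(16B))^2)$. For a suitable $L=O(s^2)$, the union bound over grid points and outputs is at most $1/(6T)$.

Moving off the grid adds at most $\varepsilon/16$ to the error. Replacing $\pi$ by $\tilde\pi$ adds at most another $\varepsilon/16$. Clipping cannot increase the error. ∎

**Theorem 5.2.** *With probability at least $5/6$, Algorithm 1 returns an $\varepsilon$-certified network.*

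*Proof.* Assume that the event of Lemma 5.1 occurs in every iteration. This has probability at least $5/6$.

Suppose that an iteration yields a counterexample with template $R$ and offset $t$. Let $K$ be the closed $(\varepsilon/2)$-neighborhood of $R-t$. The relevant $r$ outputs of $N$ form a vector at distance at least $\varepsilon$ from $R-t$. So the corresponding outputs of $\bar f$ are at distance at least

$$\varepsilon-\frac{\varepsilon}{2}-\frac{3\varepsilon}{16}>\frac{\varepsilon}{4}$$

from $K$.

Apply Theorem 4.5 to the vector $Y$ of the same outputs of a uniform $H\in V$. It follows that more than an $\eta$ fraction of $V$ is removed.

After $T$ counterexamples we would have $|V|<2^{s+1}e^{-\eta T}<1$. This is impossible, since the $(\varepsilon/2)$-certified network is never removed. ∎

### Computational Complexity

Each candidate is assembled from $O(s^2)$ networks of size at most $s$ and copies of the fixed network $\tilde\pi$. It therefore has polynomial size.

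Suppose that $\Gamma$ is linear. Counterexamples of polynomial length are found with an NP oracle, and membership in $V$ is then decidable in polynomial time. Theorem 2.4 implements the training step. Repeating failed draws keeps the total probability of a sampling failure below $1/6$. This proves part 1 of Theorem 3.3.

The value of $s$ need not be known.

**Corollary 5.3.** *Let $\Gamma$ be gap-free, and let some continuous function $[0,1]^n\to[0,B]^m$ satisfy the $\Gamma$-specification $\mathcal P$. Run Algorithm 1 for $s=1,2,4,\dots$, abandoning a run if $V$ is empty. This returns an $\varepsilon$-certified network with probability one. The expected number of verifier calls is $O(s^*)$, where $s^*$ is the least size of an $(\varepsilon/2)$-certified network.*

*Proof.* Universal approximation makes $s^*$ finite. Each run with $s\ge s^*$ fails with probability at most $1/6$, while the bound on the number of calls only doubles from run to run. ∎

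**Remark 1 (Accuracy).** Fitting a dataset to a prescribed maximum error is a set of output bounds, so it can be included in $\mathcal P$. If all templates are convex and $\varepsilon\le B$, Theorem 4.5 holds with $\pi$ the identity and $\eta=\varepsilon/(4B)$, by comparing $\mathbb E Y$ with $\mathbb E[Y\mid Y\in K]\in K$. The loop then takes at most $\lceil4B(s+1)/\varepsilon\rceil$ iterations and returns a plain average. If the promised network obeys a bound on a convex loss, we may restrict $V$ to networks obeying it. By Jensen's inequality, the result obeys it too.

## 6 Languages with a Gap

We first make the gap robust to the tolerance.

**Lemma 6.1.** *Suppose that $\Gamma$ has a gap. There are rationals $B,\varepsilon>0$ and $c$, a finite system $\Phi(y_1,\dots,y_m)$ of $\Gamma$-constraints with rational offsets, and rational points $\sigma,\tau\in[0,B]^m$ such that:*

1. *$\sigma$ and $\tau$ miss each constraint of $\Phi$ by less than $\varepsilon/2$;*
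2. *$\sigma_1+\varepsilon<c<\tau_1-\varepsilon$;*
3. *every $y\in[0,B]^m$ with $y_1=c$ misses some constraint by at least $\varepsilon$.*

*Proof.* The gap gives a system with solutions $\sigma,\tau$ and a number $c\in(\sigma_1,\tau_1)$ that is not the first coordinate of any solution. Translate all variables and choose $B$ so that $\sigma,\tau\in(0,B)^m$.

The largest distance from a constraint is continuous and positive on the compact set $\{y\in[0,B]^m:y_1=c\}$. Choose a rational $\varepsilon>0$ such that it is at least $2\varepsilon$ there, and such that $\sigma_1+2\varepsilon<c<\tau_1-2\varepsilon$. Finally, move the offsets, $\sigma$, $\tau$ and $c$ to rational values, each by less than $\varepsilon/8$, keeping $\sigma,\tau$ in the box. ∎

*Proof of Theorem 3.3, part 2.* For $0\le j<2^p$, put $I_j=[j2^{-p},(j+1)2^{-p}]$ and

$$f_j(x)=\sigma+(\tau-\sigma)\big(\mathrm{ReLU}(2^px-j)-\mathrm{ReLU}(2^px-j-1)\big).$$

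This network has size $O(p)$. It equals $\sigma$ or $\tau$ outside the interior of $I_j$. Both constructions below include the endpoint properties

$$x\le0\Rightarrow y_1\le\sigma_1,\qquad x\ge1\Rightarrow y_1\ge\tau_1. \tag{2}$$

By continuity, any network that is $\varepsilon$-certified for (2) has $y_1=c$ at some $x$. It misses a constraint of $\Phi$ there by at least $\varepsilon$.

*Number of verifier calls.* Let $\mathcal P_j$ consist of (2) and

$$x\le j2^{-p}\ \vee\ x\ge(j+1)2^{-p}\ \Rightarrow\ \Phi(\vec y),$$

with one property for each constraint of $\Phi$. The network $f_j$ is $(\varepsilon/2)$-certified for $\mathcal P_j$.

The verifier reports the first violation of (2), if there is one. Otherwise it takes the least $x$ with $y_1=c$. Unless $x$ is interior to $I_j$, it reports the first constraint missed there by at least $\varepsilon$.

Until such an interior point occurs, the answers do not depend on $j$. Hence, for each fixed random seed, a learner making $Q$ calls succeeds for at most $Q$ values of $j$. Averaging over seeds, success probability $2/3$ for every $j$ requires $Q\ge\frac23\,2^p=2^{\Omega(s)}$.

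*Hardness.* Deciding a sentence $\exists\vec a\in\{0,1\}^p\ \forall\vec b\in\{0,1\}^{p'}\ \psi(\vec a,\vec b)$, with $\psi$ in disjunctive normal form, is $\Sigma_2^p$-complete. Let $j(\vec a)=\sum_i2^{i-1}a_i$.

Use networks with inputs $(x,\vec a,\vec b)$. Besides (2), impose properties on two inputs $(x,\vec a,\vec b)$ and $(x',\vec a',\vec b')$. Their precondition is

$$\vec a=0\ \wedge\ \vec b=0\ \wedge\ \vec a',\vec b'\text{ are Boolean}\ \wedge\ \neg\psi(\vec a',\vec b')\ \wedge\ j(\vec a')\le2^px\le j(\vec a')+1.$$

It has the required syntax when literals are written as $z\le0$ or $z\ge1$. The postconditions are the constraints of $\Phi$ on the first output vector.

On the axis $\vec a=0$, $\vec b=0$, this imposes $\Phi$ on the union of the intervals $I_{j(\vec a')}$ for which $\vec a'$ is not a witness of the sentence.

- If the sentence has a witness $\vec a^*$, then $f_{j(\vec a^*)}$, ignoring the other inputs, is an $(\varepsilon/2)$-certified network of polynomial size.
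- If the sentence is false, $\Phi$ is imposed on the whole axis. Then no network of any size is $\varepsilon$-certified.

To decide the sentence, run a synthesis algorithm up to its time bound and verify its output. A randomized polynomial-time algorithm with an NP oracle would thus give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Pi_2^p/\mathrm{poly}$. This inclusion collapses the polynomial hierarchy (Yap 1983). ∎

## 7 The Gap-Free Linear Languages

Definition 3.1 quantifies over all finite systems. For linear languages we replace it with a test on the templates.

Call $\Gamma$ *max-closed* if each template contains the maximum of any two of its points, and define *min-closed* likewise. For a max-closed language, consider three conditions. Each is required for every $R\in\Gamma$, all $a\le b$ in $R$, and all $c\ge0$:

- **(M1)** $\max(a,b-c)\in R$;
- **(M2)** $\min(b,a+c)\in R$;
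- **(M3)** $(a+b)/2\in R$.

Max-closure with (M1) is max-plus convexity. It holds for $R_{\max}$. Write $-\Gamma=\{-R:R\in\Gamma\}$.

**Theorem 7.1.** *A linear language $\Gamma$ is gap-free if and only if all its templates are convex, or one of $\Gamma,-\Gamma$ is max-closed and satisfies one of (M1)–(M3). In particular, gap-freeness is decidable for linear languages.*

*Proof.* Convex templates define only convex sets. In the max-closed cases, take two solutions $a,b$ of a system with $a_1<b_1$. Replacing $b$ by $\max(a,b)$, we may assume $a\le b$. Each condition then gives a continuous path of solutions from $a$ to $b$. For (M3) this follows by repeated bisection and closedness. So the first variable takes every intermediate value. Negating all variables handles $-\Gamma$.

The converse follows from Lemmas 7.2 and 7.3 below. Each of the seven alternatives is a sentence of linear real arithmetic, which gives decidability. ∎

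In both lemmas, definable sets are finite unions of closed polyhedra.

**Lemma 7.2.** *If a gap-free linear language is neither max-closed nor min-closed, then all its templates are convex.*

*Proof.* Call a cone, not necessarily convex, *local* if it agrees with a definable set near the origin.

*Step 1: two planar cones.* Take points $a,b$ of a template $R$ with $z=\max(a,b)\notin R$. Put $S=\{i:a_i\ge b_i\}$ and

$$D=\{(u,v):\exists y\in R,\ y\le z,\ y_i\ge z_i+u\ (i\in S),\ y_i\ge z_i+v\ (i\notin S)\}.$$

This set is definable, downward closed, and contained in $(-\infty,0]^2$. It contains $(0,-C)$ and $(-C,0)$ for large $C$, but not $(0,0)$.

Its upper boundary over $[-C,0]$ is therefore nonincreasing, piecewise affine and not constant. So it has a piece of negative slope or a downward jump. Translating that place to the origin, one of the cones

$$\{v\le-\gamma u\}\ \ (\gamma>0),\qquad\{u\le0\vee v\le0\}$$

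is local. Symmetrically, the failure of min-closure gives a local cone $K'$ of the form $\{v\ge-\gamma'u\}$ with $\gamma'>0$, or $\{u\ge0\vee v\ge0\}$.

*Step 2: both are half-planes.* Suppose that the first cone is $\{u\le0\vee v\le0\}$. Intersect $K'$ with a small box around the origin and with $\{u\le-c\vee v\le-c\}$, for a much smaller $c>0$. The result is definable. It has points with $u\le-c$ and points with $u>0$. It has none with $-c<u<0$, since $K'$ has no point with two negative coordinates. This is a gap. The other disjunctive cone is excluded symmetrically.

*Step 3: reflection.* We have

$$v\ge-\gamma u\iff\exists u',v'\ (u'\ge-\gamma'u\ \wedge\ v'\ge-\gamma'v\ \wedge\ v'\le-\gamma u').$$

The witnesses $u'=-\gamma'u$ and $v'=-\gamma'v$ are small when $u,v$ are. So the line $\{v=-\gamma u\}$ is local. Applying it to every coordinate shows that, whenever $K$ is a local cone, so is $-\gamma K=-K$.

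*Step 4: convexity.* A nonempty definable set that is symmetric about a point $z$ contains $z$. Indeed, its first projection is an interval symmetric about $z_1$. The section at $z_1$ is thus nonempty and again symmetric, and we continue by induction.

Near each of its points, a template is a translate of a closed local cone $K$. Take $a,b\in K$ close to the origin, with midpoint $z$. The intersection of $K$, $2z-K$ and a small box centered at $z$ is definable, is symmetric about $z$, and contains $a$. So $z\in K$. By scaling and closedness, $K$ is convex. Every template is therefore locally convex.

Every compact definable set is connected. This follows by induction on the dimension, since it projects onto an interval with connected sections. A template is an increasing union of such sets, so it is connected. By the Tietze–Nakajima theorem, a closed, connected, locally convex subset of $\mathbb R^r$ is convex (Tietze 1928). ∎

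**Lemma 7.3.** *A gap-free, max-closed linear language satisfies one of (M1)–(M3).*

*Proof.* For a template $R$, let $U=\{u:\exists y\in R,\ y\le u\}$. For $u\in U$, let $G(u)$ be the greatest point of $R$ below $u$. It exists because each coordinate attains its maximum on $\{y\in R:y\le u\}$ and $R$ is max-closed.

The map $G$ is nondecreasing and piecewise affine, possibly with jumps. It fixes $R$ pointwise, and

$$u\in R\iff u\in U\text{ and }G(u)\ge u. \tag{3}$$

A *profile* is a function $t\mapsto G_i(u+t\mathbf 1_S)$ on $t\ge0$. Here the template is arbitrary, $u\in U$, and $\mathbf 1_S$ is the indicator vector of a set of coordinates.

Call a nondecreasing function $\varphi$ on a compact interval *available* if $\{(t,z):z\le\varphi(t)\}$ is definable. Restrictions of profiles are available. Availability is preserved by restriction, by shifts of argument and value, and by composition, using $\exists w\,(w\le\varphi(t)\wedge z\le\chi(w))$. In particular, if a profile has a piece of slope $\lambda>0$, then each map $t\mapsto\lambda^jt$ is available near zero.

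For available $\varphi$, the sets $\{t:t+c\le\varphi(t)\}$ are intervals. Hence:

$(*)$ *Once $\varphi(t)-t$ has strictly decreased, it cannot increase again.*

Below, $a\le b$ are points of an arbitrary template $R$.

*Case 1: every profile is 1-Lipschitz.* Put $w=\max(a,b-c)$. Then $G(w)\ge G(a)=a$, and

$$G(w)\ge G(w+c)-c\ge G(b)-c=b-c.$$

By (3), $w\in R$. This is (M1).

In the remaining cases, some profile has a jump or a slope greater than one. We claim:

$(**)$ *A profile that is constant on a nondegenerate interval stays constant from there on.*

Otherwise a flat piece of a profile $\varphi$ ends at some $t_0$. By $(*)$ there is no jump at $t_0$, so a piece of slope $\beta>0$ follows. Using the jump, or powers of the slope greater than one, we find available functions $\chi$ on arbitrarily short intervals $[0,e]$ with $\chi(e)-\chi(0)>e/\beta$. The function $\chi(\varphi(t)-\varphi(t_0))$ is flat just before $t_0$. It then gains more than $e/\beta$ over an interval of length $e/\beta$, contradicting $(*)$.

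*Case 2: no profile has a slope in $(0,1)$.* Follow the path $w(c)=\min(b,a+c)$ from $a$ until it reaches $b$. It consists of segments in directions $\mathbf 1_S$, where $S$ is the set of coordinates that have not yet reached $b$.

If $G_i$ has no flat piece along the path up to time $c$, then $G_i(w(c))\ge a_i+c$. Otherwise take a time $c'\le c$ inside a flat piece, with direction $\mathbf 1_S$. For large $t$ we have $w(c')+t\mathbf 1_S\ge b$, so $(**)$ gives

$$G_i(w(c))\ge G_i(w(c'))=G_i(w(c')+t\mathbf 1_S)\ge b_i.$$

Either way $G_i(w(c))\ge w(c)_i$. By (3), this is (M2).

*Case 3: some profile has a slope $\kappa\in(0,1)$.* No profile has a jump. Otherwise, precomposing near the jump with a high power of $t\mapsto\kappa t$ would give a slope below one followed by a jump, against $(*)$. So some profile has a slope $\lambda>1$.

Suppose that a profile has consecutive slopes $\alpha<\beta$. By $(**)$, $\alpha>0$. Center this kink at the origin and compose it with itself $j$ times, where $(\beta/\alpha)^j>\lambda$. Choose integers $i,l\ge0$ with $1/\lambda\le\alpha^j\kappa^i\lambda^l<1$. Multiplying by $\kappa^i\lambda^l$ gives an available function whose slope passes from below one to above one, against $(*)$. So all profiles are concave.

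Profiles are continuous and have finitely many slopes in total. Hence $G$ is Lipschitz on comparable pairs in $U$, and continuous in the interior of $U$. Take a hyperplane arrangement on whose cells in $U$ the map $G$ is affine.

Across a wall between two full-dimensional cells, the gradient of $G_i$ changes by a multiple of the wall's normal. Some coordinate direction crosses the wall, and its profile is concave. So $G_i$ is concave across the wall. It follows that $G_i$ is concave on every segment in the interior of $U$ that meets the arrangement only transversally, at relative interior points of walls.

For generic small vectors $e,e'$ with positive entries, $[a+e,b+e']$ is such a segment. Letting $e,e'\to0$ gives $G((a+b)/2)\ge(a+b)/2$. By (3), this is (M3). ∎

## 8 The Case Studies Revisited

Table 1 places the postconditions used by Zavatteri et al. (2026). Each row describes a language that also includes the mandatory templates. Disjunctions such as "one of two actions has the top score" are rewritten as conjunctions of constraints $u\le\max(v,w)$.

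*Table 1. Postconditions of the case studies and the worst-case number of verifier calls.*

| Properties | Templates | Type | Calls |
|---|---|---|---|
| Expense prediction | linear inequalities | convex | $O(s)$ |
| Social robot; HCAS except $P_2$ | $u\le\max_i v_i$ | (M1) | $O(s)$ |
| HCAS $P_2$ | $u\ge\min_i v_i$ | (M1) for $-\Gamma$ | $O(s)$ |
| All HCAS templates together | both of the above | gap | $2^{\Omega(s)}$ |
| Their two-pair Property (3) | $R_{\rm or}$ | gap | $2^{\Omega(s)}$ |

In the fourth row, $1\le\max(u,v)$ and $0\ge\min(u,v)$ confine $u$ to $(-\infty,0]\cup[1,\infty)$. The lower bounds concern the worst specifications of a language, and do not assert that these particular benchmarks are hard.

The last row separates synthesis from satisfiability. The template $R_{\rm or}$ is closed under coordinatewise medians, so finite systems over this language are solvable in polynomial time (Bodirsky and Mamino 2018b). Finding admissible labels for finitely many constraints is therefore easy, while synthesis is $\Sigma_2^p$-hard.

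## 9 Conclusions and Future Work

For languages with bounds, comparisons and offsets, on bounded domains, gaps determine whether counterexamples guide synthesis efficiently. Without a gap, linearly many counterexamples suffice at every fixed tolerance. With a gap, exponentially many are needed at some tolerance. For linear languages the criterion is decidable, and, unless the polynomial hierarchy collapses, it says exactly when synthesis reduces to verification in randomized polynomial time. Three questions remain.

**Training.** Algorithm 1 samples uniformly among consistent networks and returns a polynomially larger network. We prove nothing about gradient descent, or about the label-based loop of Zavatteri et al. Which practical samplers preserve the bound?

**Tolerance.** The dependence on $B/\varepsilon$ is linear for convex templates, but Theorem 4.4 gives no explicit rate in general. What is the optimal dependence for each gap-free language?

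**Accuracy.** Remark 1 preserves convex losses for convex templates, and maximum error, up to $\varepsilon$, for all gap-free ones. Which nonconvex languages also allow average loss to be preserved?
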